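\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Select}{\mathtt{Select}}

\title{Noisy Submodular Maximization with Few Queries:\\ Greedy Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Wang, Yang and Zhou proved that a monotone submodular function, observed through persistent multiplicative noise, can be maximized within a factor $1-\frac1e-O(\eps)$ under any cardinality constraint $r\in\Omega(1/\eps)$, with high probability and $\mathrm{Poly}(n,1/\eps)$ queries. We give a short proof of this theorem, with the same success probabilities and smaller query bounds. A single greedy algorithm covers all $r$. It averages the noise over a pool of unused elements, refills the pool whenever it takes an element from it, and makes its last choice with probability proportional to a power of the noisy value. Beyond elementary probability, the proof uses only Bernstein's inequality, and it applies to every sub-exponential noise distribution. The same tools give the ratio $\frac13-O(\eps)$ for general matroids, where Huang et al.\ obtained $\frac12(1-\frac1e)-O(\eps)$.
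\end{abstract}

\section{Introduction}

Placing sensors, choosing features and seeding a social network are standard examples of maximizing a monotone submodular function $f$ over sets of at most $r$ elements. With exact values of $f$, the greedy algorithm attains the ratio $1-1/e$~\cite{NWF}. Often the values are only measured. Hassidim and Singer~\cite{HS} modeled this by an oracle $\tilde f(S)=\xi_Sf(S)$ with independent multipliers $\xi_S$. Each multiplier is drawn once, so repeating a query reveals nothing.

The ratio $1-1/e-O(\eps)$ is still attainable in this model~\cite{HS,SH}. Huang, Wang, Yang and Zhou~\cite{HWYZ} showed that $\mathrm{Poly}(n,1/\eps)$ queries suffice for every $r\in\Omega(1/\eps)$. Their proof makes the non-oblivious local search of Filmus and Ward~\cite{FW} tolerant to errors, and estimates its potential function for two different surrogates of $f$. For small $r$, it then uses local optimality to count good elements and compares extreme values of the noise. This raises two questions.
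\begin{itemize}
\item Can the ordinary greedy recurrence replace the local search?
\item Can the final choice be analyzed without knowing the shape of the noise tail?
\end{itemize}
We show that both are possible.

\subsection{Our contributions}

Our main contribution is a new proof of the following result, which is Theorem~1.1 of~\cite{HWYZ}.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{thm:card}}]
\label{thm:informal}
For $\eps>0$, large $n$ and every cardinality bound $r\in\Omega(1/\eps)$, a $(1-\frac1e-O(\eps))$-approximate solution can be found with probability $1-o(1)$ using $\mathrm{Poly}(n,1/\eps)$ queries to $\tilde f$.
\end{theorem}

\noindent
As in~\cite{HS,HWYZ}, we replace $f(S)$ by an average of $f(S\cup T)$ over many small sets $T$. Two changes make the proof short.

First, the sets $T$ come from a pool that moves with the solution: it consists of the first $s$ elements outside $S$. The greedy algorithm may take any element, including one from the pool, in which case a new element takes its place. The averaged sets therefore stay distinct and no part of the optimum is out of reach. By monotonicity, refilling the pool can only help the greedy inequality (Lemma~\ref{lem:gain}).

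Second, we turn a good average into a single good set by sampling with weights $|\tilde f|^p$. Since the noise is multiplicative, $|\tilde f|^p$ is a noisy oracle for $f^p$, and a gap of $1-\eps$ in $f$ becomes a gap of $(1-\eps)^p$. Chebyshev's inequality then suffices (Lemma~\ref{lem:select}). We neither count good elements nor estimate maxima of the noise.

The proof of Theorem~\ref{thm:informal} is complete at the end of Section~\ref{sec:card}. Section~\ref{sec:matroid} is a supplement that recovers the other result of Huang et al.~\cite[Theorem~1.2]{HWYZ}, whose ratio is $\frac12(1-\frac1e)-O(\eps)\approx0.316-O(\eps)$.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{thm:matroid}}]
For $\eps>0$, large $n$ and a matroid of any rank, a $(\frac13-O(\eps))$-approximate solution can be found with probability $1-o(1)$ using $\mathrm{Poly}(n,1/\eps)$ queries to $\tilde f$.
\end{theorem}

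\subsection{Related work}

The algorithm closest to ours is \textsc{Smooth-Greedy}~\cite{HS}, which averages over the subsets of a fixed set. That set may carry much of the optimal value, so~\cite{HS} try several such sets and hold a noisy tournament among the results. This needs $r\in\Omega(\eps^{-2}\log\log n)$. For smaller $r$, \cite{SH} add bundles of $\Theta(1/\eps)$ elements, at a cost of $n^{\Omega(1/\eps)}$ queries. Smoothing with single elements outside the current solution appears in~\cite{HS,SH}. The plan of optimizing a surrogate and making one final choice by noisy values is that of~\cite{HWYZ}.

Bhawalkar, Cai, Feng, Liaw and Lin~\cite{BCFLL} gave a simple black-box reduction based on a random smoothing set. It attains $1-1/e-O(\eps)$ in expectation, even for matroids, and a high-probability version follows by repetition and noisy comparison. It requires $r\in\Omega(\eps^{-1}\log^2(n/\eps))$, so it does not give Theorem~\ref{thm:informal}, where $r$ may be a constant.

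Our greedy analyses follow~\cite{NWF,FNW}. That greedy tolerates errors of order $\eps/r$ is also known~\cite{HoS}. Our selection rule is the exponential mechanism~\cite{MT} with score $\ln|\tilde f|$.

\section{The model}

Let $N=\{1,\dots,n\}$. We write $S+x$ for $S\cup\{x\}$ and $f(x\mid S)$ for $f(S+x)-f(S)$. The family of $t$-element subsets of $P$ is $\binom Pt$.

\begin{definition}[\textbf{Objective}]
The function $f:2^N\to\mathbb R_{\ge0}$ has $f(\varnothing)=0$ and is monotone submodular, meaning that $f(x\mid A)\ge f(x\mid B)\ge0$ for all $A\subseteq B\subseteq N$ and $x\in N$.
\end{definition}

\begin{definition}[\textbf{Noisy oracle}]
\label{def:noise}
A query $S$ returns $\tilde f(S)=\xi_Sf(S)$. The $\xi_S$ are independent copies of a random variable $\xi$ with $\E\xi=1$ and $\E e^{|\xi|/\kappa}\le2$, for a constant $\kappa$.
\end{definition}

\noindent
This includes the generalized exponential tail noise of~\cite{HWYZ}. There $\xi\ge0$ is either bounded or has density $e^{-g(x)}$ for large $x$, where $g$ has leading term $c_0x^{\gamma_0}$ with $c_0>0$ and $\gamma_0\ge1$. In the latter case the density is eventually at most $e^{-c_0x/2}$. So in both cases $\E e^{\xi/\kappa}\to1$ as $\kappa\to\infty$.

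\begin{problem}
\label{prob}
Given $\tilde f$, find a feasible set $S$ with $f(S)$ as large as possible. The feasible sets are those of size at most $r$ (Section~\ref{sec:card}) or the independent sets of a matroid of rank $r$ (Section~\ref{sec:matroid}).
\end{problem}

\noindent
Throughout, $1\le r\le n$ and $\eps\in(0,1)$. We fix an optimal set $O$ and put $\OPT=f(O)$. We assume that $n$ exceeds a constant depending only on $\kappa$.

\section{Averaging and selecting with a noisy oracle}

The noise enters the analysis through two lemmas. The first is an instance of Bernstein's inequality, which we use in the following form.

\begin{fact}[\textbf{Bernstein's inequality}, {\cite[Theorem~2.8.2]{V}}]
\label{fact:bern}
There is $c=c(\kappa)>0$ such that, for independent copies $\xi_1,\dots,\xi_m$ of $\xi$, numbers $a_1,\dots,a_m\in[0,b]$ and $\delta\in(0,1]$,
\[
\Prob\Big[\Big|\frac1m\sum_{j=1}^m(\xi_j-1)a_j\Big|>\delta b\Big]\le2e^{-cm\delta^2}.
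\]
\end{fact}

\noindent
Put $m_0=(r/\eps)^2\ln^2n$ and $\eta=\eps\,\OPT/r$.

\begin{lemma}[\textbf{Averaging}]
\label{lem:avg}
Fix a family of at least $m_0$ distinct sets, each of value at most $2\,\OPT$. With probability at least $1-n^{-5}$, the averages of $\tilde f$ and $f$ over the family differ by at most $\eta$.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:bern} with $b=2\,\OPT$ and $\delta=\eps/(2r)$. The failure probability is at most $2e^{-(c/4)\ln^2n}\le n^{-5}$.
\end{proof}

Let $p=\lceil\eps^{-1}\ln\ln n\rceil$. For a family $\mathcal A$ of sets, the procedure $\Select(\mathcal A)$ queries every member and returns $A\in\mathcal A$ with probability proportional to the weight $|\tilde f(A)|^p$. If all weights vanish, it returns any member.

\begin{lemma}[\textbf{Selecting}]
\label{lem:select}
Suppose $n\ge\exp(\eps^{-2})$. Fix a family $\mathcal A$ of $M\ge\sqrt n$ distinct feasible sets, and let $a$ be the average of $f$ over $\mathcal A$. With probability at least $1-3/\ln n$, the set $\Select(\mathcal A)$ has value at least $a-\eps\,\OPT$.
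\end{lemma}

\begin{proof}
We may assume $a>\eps\,\OPT$. Call $A$ \emph{bad} if $f(A)<(1-\eps)a$. Since $a\le\OPT$, it suffices to avoid the bad sets. Let $W$ be the total weight of $\mathcal A$ and $W'$ the weight of its bad members. Put $w=Ma^p\,\E|\xi|^p$. Jensen's inequality gives $\E W\ge w\ge Ma^p$, whereas
\[
\E W'\le(1-\eps)^pw\le w/\ln n.
\]
The inequality $y^q\le q^qe^y$, with $y=|\xi|/\kappa$ and $q=2p$, gives $\E|\xi|^{2p}\le2(2\kappa p)^{2p}$. The weights are independent, so $\operatorname{Var}W\le2M(2\kappa p\,\OPT)^{2p}$. By Chebyshev's inequality,
\[
\Prob[W<w/2]\le\frac{4\operatorname{Var}W}{w^2}\le\frac8M\Big(\frac{2\kappa p}{\eps}\Big)^{2p}\le\frac1{\ln n}.
\]
For the last step, $1/\eps\le\sqrt{\ln n}$ implies that the power is $\exp\big(O(\sqrt{\ln n}\,(\ln\ln n)^2)\big)=n^{o(1)}$. When $W\ge w/2$, a bad set is drawn with probability $W'/W\le2W'/w$. Hence the total probability of drawing a bad set is at most $1/\ln n+2\,\E W'/w\le3/\ln n$.
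\end{proof}

\section{The algorithm and main theorem for cardinality constraints}
\label{sec:card}

\begin{theorem}[\textbf{Cardinality constraints}]
\label{thm:card}
Let $r\ge1/\eps$. For Problem~\ref{prob} with cardinality bound $r$, Algorithm~\ref{alg:card} queries only feasible sets and has the following guarantees.
\begin{enumerate}
\item[(a)] If $r<n^{1/5}$ and $n\ge\exp(\eps^{-2})$, it attains the ratio $1-\frac1e-5\eps$ with probability at least $1-4/\ln n$, using $O(rn^{3/2})$ queries.
\item[(b)] If $r\ge n^{1/5}$, it attains the ratio $1-\frac1e-2\eps-\frac{10\log_2n}{r}$ with probability at least $1-n^{-2}$, using $O(r^3n\,\eps^{-2}\log^2n)$ queries.
\end{enumerate}
\end{theorem}

\noindent
This contains both formal versions of Theorem~\ref{thm:informal} in~\cite{HWYZ}. They assert the ratio $1-\frac1e-O(\eps)$ with the following parameters.
\begin{itemize}
\item Their Theorem~4.1 assumes $n\ge\exp(\eps^{-O(1)})$ and $r\in\Omega(1/\eps)\cap O(n^{1/3})$. It has failure probability $O(1/\log n)$ and uses $O(r^2\log^2r\cdot n^{3/2}\eps^{-1}\max\{r,\log n\})$ queries.
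\item Their Theorem~4.16 assumes $n\in\Omega(\eps^{-4})$ and $r\in\Omega(n^{1/3})$. It has failure probability $O(n^{-2})$ and uses $O(n^6/\eps)$ queries.
\end{itemize}
Indeed, we may assume $r\ge1/\eps$ after scaling $\eps$ by a constant. The first setting falls under (a) or (b), and the second under (b). In both settings $(\log n)/r=O(\eps)$ whenever (b) applies. Finally $1/\eps=O(n^{1/4})$, so our query counts are $O(r^3n^{3/2}/\eps)$, which is within both bounds.

\subsection{Notation and a useful fact for Theorem~\ref{thm:card}}

The two cases differ only in the choice of two integers $s\ge2t$. Write $m=\binom st$ and $\ell=r-2t$.
\begin{enumerate}
\item[(a)] Take $t=1$ and $s=\lceil\sqrt n\,\rceil$. Then $m=s\ge n^{2/5}\ln^3n\ge m_0$.
\item[(b)] Take the least $t$ with $\binom{2t}t\ge m_0$, and $s=2t$. By minimality, $2^t\le m\le4m_0\le4n^4\ln^2n$, so $t\le5\log_2n$.
\end{enumerate}
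In both cases $m\ge m_0$, $\ell\ge0$ and $\ell+s\le n$.

\begin{definition}[\textbf{Surrogate with a moving pool}]
For $|S|\le\ell$, the \emph{pool} $P(S)$ consists of the $s$ smallest elements of $N\setminus S$. With $T$ uniform in $\binom{P(S)}t$, let
\[
h(S)=\E_T\,f(S\cup T),\qquad\tilde h(S)=\E_T\,\tilde f(S\cup T).
\]
\end{definition}

\noindent
We do not need $h$ to be submodular. The following inequality is enough.

\begin{lemma}[\textbf{Greedy inequality}]
\label{lem:gain}
If $|S|<\ell$, then $\displaystyle\max_{x\notin S}h(S+x)-h(S)\ge\frac{\OPT-h(S)}r$.
\end{lemma}

\begin{proof}
Let $\Delta$ denote the left side, and let $T$ be uniform in $\binom{P(S)}t$. For every $x\notin S$ we claim that
\begin{equation}
\label{eq:refill}
h(S+x)\ge\E_T\,f\big((S+x)\cup T\big).
\end{equation}
If $x\notin P(S)$, the pool does not change and equality holds. Otherwise $P(S+x)$ arises from $P(S)$ by replacing $x$ with a new element. The same replacement turns $T$ into a uniform $T'\in\binom{P(S+x)}t$, and $(S+x)\cup T\subseteq(S+x)\cup T'$. So~\eqref{eq:refill} follows from monotonicity.

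By~\eqref{eq:refill}, $0\le\E_Tf(x\mid S\cup T)\le\Delta$ for all $x\notin S$. Monotonicity and submodularity now give
\[
\OPT\le\E_T\Big[f(S\cup T)+\sum_{x\in O\setminus S}f(x\mid S\cup T)\Big]\le h(S)+r\Delta.\qedhere
\]
\end{proof}

\subsection{Algorithm for Theorem~\ref{thm:card}}

Algorithm~\ref{alg:card} runs greedy on $\tilde h$ and fills the last $2t$ places from the pool. In case (b) the pool has exactly $2t$ elements, so the algorithm is deterministic and returns $S_\ell\cup P(S_\ell)$.

\begin{algorithm}[ht]
\caption{Greedy with a moving pool}
\label{alg:card}
\DontPrintSemicolon
$S_0\leftarrow\varnothing$\;
\For{$i=1,\dots,\ell$}{
$S_i\leftarrow S_{i-1}+\arg\max_{x\notin S_{i-1}}\tilde h(S_{i-1}+x)$\;
}
$\mathcal A\leftarrow\big\{S_\ell\cup U:\ U\in\binom{P(S_\ell)}{2t}\big\}$\;
\Return $\Select(\mathcal A)$\;
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:card}}

\paragraph{Query complexity.}
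There are at most $rnm+\binom s{2t}$ queries. This is $O(rn^{3/2})$ in case (a) and $O(rnm_0)$ in case (b). The sets queried in round $i$ have size $i+t<r$, and the sets in $\mathcal A$ have size $r$. In particular, all of them are feasible.

\paragraph{Approximation ratio and success probability.}
These sizes also show that each round, and the final selection, queries only sets that no earlier round has queried. Conditioned on the earlier rounds, those sets are fixed and their multipliers are independent copies of $\xi$. Thus Lemmas~\ref{lem:avg} and~\ref{lem:select} apply although the algorithm is adaptive.

The algorithm computes at most $n^2$ values of $\tilde h$. By Lemma~\ref{lem:avg}, with probability at least $1-n^{-2}$ all of them are within $\eta$ of the corresponding values of $h$. On this event, Lemma~\ref{lem:gain} yields
\[
\OPT-h(S_i)\le\Big(1-\frac1r\Big)\big(\OPT-h(S_{i-1})\big)+2\eta\qquad(1\le i\le\ell).
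\]
We have $h(S_0)\ge0$ and $(1-1/r)^\ell\le e^{-1+2t/r}\le1/e+2t/r$. Iterating therefore gives
\begin{equation}
\label{eq:greedy}
h(S_\ell)\ge\Big(1-\frac1e-\frac{2t}r-2\eps\Big)\OPT.
\end{equation}
A uniform $t$-subset of a uniform $U\in\binom{P(S_\ell)}{2t}$ is uniform in $\binom{P(S_\ell)}t$. By monotonicity, the average of $f$ over $\mathcal A$ is at least $h(S_\ell)$.

In case (b), $\mathcal A$ has a single member, and~\eqref{eq:greedy} with $t\le5\log_2n$ is the claim. In case (a), $|\mathcal A|=\binom s2\ge\sqrt n$. By Lemma~\ref{lem:select}, the output has value at least $h(S_\ell)-\eps\,\OPT$, except with probability $3/\ln n$. Since $2t/r\le2\eps$, the ratio is at least $1-1/e-5\eps$, and the total failure probability is at most $n^{-2}+3/\ln n\le4/\ln n$. \qed

\section{The algorithm and main theorem for matroid constraints}
\label{sec:matroid}

As in~\cite{HWYZ}, the matroid is given by an independence oracle, every singleton is independent, and $\tilde f$ may be queried on dependent sets.

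\begin{theorem}[\textbf{Matroid constraints}]
\label{thm:matroid}
For Problem~\ref{prob} with a matroid of rank $r$, Algorithm~\ref{alg:matroid} attains the ratio $\frac13-7\eps$ in each of the following cases.
\begin{enumerate}
\item[(a)] If $r<n^{1/5}$ and $n\ge\exp(\eps^{-2})$, it succeeds with probability at least $1-4/\ln n$, using $O(rn^{3/2})$ queries.
\item[(b)] If $r\ge\max\{n^{1/5},1/\eps\}$, it succeeds with probability at least $1-n^{-2}$, using $O(r^4n\,\eps^{-2}\log^2n)$ queries.
\end{enumerate}
\end{theorem}

\subsection{Notation and a useful fact for Theorem~\ref{thm:matroid}}

Here we use a fixed pool $P$, a family $\mathcal T$ of at least $m_0$ independent subsets of $P$, and an independent fallback set $F$.
\begin{enumerate}
\item[(a)] Let $P$ be a uniformly random set of size $\lceil\sqrt n\,\rceil$. Take $\mathcal T=\binom P1$ and $F=\Select(\mathcal T)$.
\item[(b)] Let $P$ be any base, and let $j$ be least with $\binom rj\ge m_0$. Take $\mathcal T=\binom P{r-j}$ and $F=P$. Since $m_0\le r^4\ln^2n\le\binom r5$, we have $j\le5$. By minimality, $|\mathcal T|\le rm_0$.
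\end{enumerate}
For $S\subseteq N\setminus P$, let $h(S)$ and $\tilde h(S)$ now denote the averages of $f(S\cup T)$ and $\tilde f(S\cup T)$ over $T\in\mathcal T$. This $h$ is an average of monotone submodular functions, so it is monotone and submodular.

\begin{lemma}
\label{lem:pool}
We have $f(F)\ge h(\varnothing)-\eps\,\OPT$ and $h(O\setminus P)\ge(1-5\eps)\OPT$. In case (a) this holds with probability at least $1-3/\ln n-2n^{-3/10}$. In case (b) it always holds.
\end{lemma}

\begin{proof}
In case (a), the first bound is Lemma~\ref{lem:select}. The second holds whenever $P$ misses $O$, and $P$ meets $O$ with probability at most $r|P|/n\le2n^{-3/10}$.

In case (b), the first bound follows from monotonicity. For the second, add the elements of $P\setminus T$ to $(O\setminus P)\cup T$ in increasing order. By submodularity,
\[
\OPT\le f(O\cup P)\le f\big((O\setminus P)\cup T\big)+\sum_{x\in P\setminus T}f\big(x\mid\{y\in P:y<x\}\big).
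\]
Each $x\in P$ is missing from a fraction $j/r$ of the sets $T\in\mathcal T$. So the last sum has average $(j/r)f(P)\le5\eps\,\OPT$.
\end{proof}

\subsection{Algorithm for Theorem~\ref{thm:matroid}}

Adding pool elements to the greedy solution could violate independence. We follow the idea of~\cite{HWYZ} and return whichever of the two parts looks better.

\begin{algorithm}[ht]
\caption{Greedy with a fallback}
\label{alg:matroid}
\DontPrintSemicolon
Construct $P$, $\mathcal T$ and $F$, compute $\tilde h(\varnothing)$, and set $S\leftarrow\varnothing$\;
\While{$S+x$ is independent for some $x\notin S\cup P$}{
add to $S$ such an $x$ with the largest $\tilde h(S+x)$\;
}
\Return $S$ if $\tilde h(S)\ge2\tilde h(\varnothing)$, and $F$ otherwise\;
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:matroid}}

\paragraph{Query complexity.}
At most $rn+1$ values of $\tilde h$ are computed, and each costs $|\mathcal T|$ queries. Choosing $F$ costs at most $|\mathcal T|$ more.

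\paragraph{Approximation ratio and success probability.}
A set queried in round $i$ has exactly $i$ elements outside $P$, so it was not queried before that round. It is a union of two independent sets, so its value is at most $2\,\OPT$. By Lemma~\ref{lem:avg}, all computed values of $\tilde h$ are within $\eta$ of $h$, except with probability $n^{-2}$. Assume this event and that of Lemma~\ref{lem:pool}. Together they have the required probability.

Let $S_i$ be the solution after $i$ rounds, $S$ the final one, and $q=|O\setminus P|$. Since $S$ is a maximal independent subset of $N\setminus P$, we have $q\le|S|\le r$. Label the elements of $O\setminus P$ as $o_q,\dots,o_1$, in this order, so that $o_i\notin S_{i-1}$ and $S_{i-1}+o_i$ is independent. The exchange axiom allows this, because $i>|S_{i-1}|$ elements are still unlabeled when $o_i$ is chosen. Each $o_i$ was a candidate in round $i$, so
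\[
G:=h(S)-h(\varnothing)\ge\sum_{i=1}^q\big(h(o_i\mid S_{i-1})-2\eta\big)\ge h(O\setminus P)-h(S)-2\eps\,\OPT.
\]
By Lemma~\ref{lem:pool}, $2G+h(\varnothing)\ge(1-7\eps)\OPT$. Hence $\max\{G,h(\varnothing)\}\ge\frac13(1-7\eps)\OPT$.

Submodularity gives $f(S)\ge G$, and Lemma~\ref{lem:pool} gives $f(F)\ge h(\varnothing)-\eps\,\OPT$. The last line of the algorithm tests the sign of $G-h(\varnothing)=h(S)-2h(\varnothing)$ with error at most $3\eta\le3\eps\,\OPT$. The output therefore has value at least $\max\{G,h(\varnothing)\}-4\eps\,\OPT\ge(\frac13-7\eps)\OPT$. \qed

\section{Discussions}

A small example shows why the pool moves in Section~\ref{sec:card}. Suppose $f(S)$ is $1$ if $z\in S$ and $0$ otherwise, and we average over the subsets of a fixed pool containing $z$. The surrogate then equals $\frac12$ on every set disjoint from the pool, so it cannot certify the ratio $1-1/e$. The tournament of~\cite{HS} and the random pool of~\cite{BCFLL} both seek a pool that carries little value. With refilling, the algorithm simply takes $z$.

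For small $r$ we need $n$ to be exponential in a power of $1/\eps$, as do~\cite{HWYZ}. This requirement comes from Lemma~\ref{lem:select}. For matroids we do not reprove the refinement of~\cite{HWYZ} for strongly base-orderable matroids of large rank. Its ratio $1-1/e-O(\eps)$ has since been obtained for all matroids of large rank~\cite{BCFLL}.

\section{Conclusions}

The main theorem of~\cite{HWYZ} follows from the greedy recurrence, Bernstein's inequality and one second-moment estimate. It would be interesting to know whether $n\ge\mathrm{Poly}(1/\eps)$ already suffices for a high-probability guarantee when $r=\Theta(1/\eps)$, and what the best ratio is for matroids of constant rank.

\end{document}
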